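# The Diversity–Multiplexing Tradeoff of the Chaotic-Cavity Optical MIMO Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multimode fiber with crosstalk and mode-dependent loss can be modeled as a lossy chaotic cavity. We determine the exact high-SNR outage exponent of this channel for a finite number of modes, when a codeword spans any number of carriers or a whole band. We assume Gaussian crosstalk between all pairs of modes, positive group delays and a positive definite loss matrix. Under these assumptions the exponent depends neither on the crosstalk strength nor on the loss profile. Over a band, every mode addressed by neither terminal gives as much diversity as an additional port of the larger terminal. We also find the exact number of carriers needed to obtain this gain. The gain relies on level repulsion. If the levels of the $K\ge2$ unaddressed modes form a Gaussian $\beta$-ensemble and the loss is uniform, the gain persists for $\beta>2-2/K$, and square links lose part of it for $\beta<2-2/K$. With independent levels, the diversity of a single-port link falls from $K+1$ to at most $\sqrt K+2$.

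## I. Introduction

Optical networks must carry growing traffic while failing only very rarely. Space division multiplexing raises the throughput by placing many modes in one fiber. It also makes the link random, since the modes exchange power and are attenuated unequally. When the terminals address only some of the modes, crosstalk into the others causes fading. The rate that can be guaranteed is then set by the far tail of the mutual information.

Karadimitrakis, Moustakas, Hafermann and Mueller [1] proposed the chaotic cavity as a model for crosstalk and mode-dependent loss (MDL). They obtained a Gaussian approximation of the mutual information at one frequency by the replica method, and named dispersion as a possible extension. Such an approximation describes the center of the distribution. For a Haar-distributed fiber at one frequency, the tail is known through the diversity–multiplexing tradeoff (DMT) [2], [3] and through large deviations in the number of modes [4]. Ho and Kahn [5] studied how averaging over frequency narrows the distribution.

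The closest results for frequency-selective channels come from wireless communication. Coronel and Bölcskei [6] obtained the DMT for jointly Gaussian, spatially white fading with sufficiently many carriers; see also [7]. Yang and Belfiore [8] treated the product of two Rayleigh matrices. Pedarsani, Lévêque and Yang [9] showed that designed, time-varying phases between the two factors restore the cut-set tradeoff. These results do not cover the cavity, whose transfer matrix is a rational function of one Hermitian random matrix and has random poles.

In this paper we find the DMT of the cavity for every number of carriers. To our knowledge, it was not known beyond a single carrier. The proof counts the ways in which a matrix pencil can degenerate. It then shows that close resonances increase the outage probability by at most the inverse square of their Vandermonde determinant, up to subpolynomial factors. Level repulsion in a chaotic cavity cancels exactly this factor.

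Section II describes the channel and states the results. Section III contains the analysis, Section IV evaluates the formulas and Section V concludes. Standard tools are collected in the appendices.

### A. Notation

*1) Matrices.* We write $\operatorname{Im}M=(M-M^\dagger)/2i$ and $J_\rho(t)=\log\det(I+\rho\,t^\dagger t)$. For a matrix $A$ with eigenvalues $\lambda_k$, we set $|\Delta(A)|=\prod_{k<l}|\lambda_k-\lambda_l|$. Constants $c,c'$ do not depend on $\rho$ and may change between occurrences.

*2) Exponents.* The relation $P\doteq\rho^{-d}$ means $\log P/\log\rho\to-d$ as $\rho\to\infty$. Its one-sided versions are $\dot\le$ and $\dot\ge$. The Rayleigh tradeoff $d_{m,n}(r)$ of Zheng and Tse [2] equals $(m-r)(n-r)$ at integers $r$ and is linear in between.

*3) Modules.* Let $R=\mathbb C[\epsilon]/(\epsilon^h)$. The *type* of a finitely generated $R$-module $\mathcal M$ is the sequence
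$$\mathcal M_a=\dim_{\mathbb C}\epsilon^{a-1}\mathcal M/\epsilon^a\mathcal M,\qquad 1\le a\le h.$$
It determines $\mathcal M$ up to isomorphism. We put $|\mathcal M|=\sum_a\mathcal M_a=\dim_{\mathbb C}\mathcal M$ and $\|\mathcal M\|^2=\sum_a\mathcal M_a^2$. Dimensions of varieties are complex dimensions.

## II. Channel Description

The cavity has $N$ modes. Its response at frequency $\omega$ is the inverse of
$$M(\omega)=\omega\tau-H_0-\gamma G+i\Gamma. \tag{1}$$
Here:

- $\tau$ is a diagonal matrix of positive group delays;
- $H_0$ is any Hermitian matrix;
- $\Gamma$ is any positive definite matrix, accounting for MDL and for leakage into the leads;
- $\gamma>0$ is the crosstalk strength;
- $G$ is Hermitian, with independent centered Gaussian entries on and above the diagonal. The off-diagonal entries are circular, and all variances are positive. The GUE is an example.

The transmitter excites a set $\mathsf T$ of modes and the receiver observes a set $\mathsf R$. The channel matrix is the block
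$$U(\omega)=\big[M(\omega)^{-1}\big]_{\mathsf R,\mathsf T}. \tag{2}$$
This is the resolvent model of [1] with frequency included. We do not assume that $\Gamma$ commutes with the Hamiltonian.

Let $s=|\mathsf T\cap\mathsf R|$ be the number of shared modes and $K=N-|\mathsf T\cup\mathsf R|$ the number of *idle* modes. Let $m\le n$ be the numbers $|\mathsf T|-s$ and $|\mathsf R|-s$ in increasing order, and put $\nu=n-m$. We assume $m\ge1$ and $K\ge1$.

### A. Statement of Problem

The channel is constant during a codeword and known only to the receiver. For fixed distinct real carriers $\omega_1,\dots,\omega_L$, the mutual information is
$$\mathcal I_L=\frac1L\sum_{\ell=1}^LJ_\rho\big(U(\omega_\ell)\big).$$
We write $\mathcal I_\infty$ for the average of $J_\rho(U(\omega))$ over a fixed compact interval of positive length. We seek the function $d_L$ such that
$$\mathbb P\big(\mathcal I_L\le(s+r)\log\rho\big)\doteq\rho^{-d_L(r)},\qquad 0<r<m. \tag{3}$$
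As usual, optimizing the input covariance does not change this exponent [2], [6].

### B. Main Results

For integers $0\le x\le j\le m$, define
$$f_L(x,j)=x(K+\nu+x)+L(j-x)(\nu+j),\qquad \phi_L(j)=\min_{0\le x\le j}f_L(x,j). \tag{4}$$
Let $\check\phi_L$ be the lower convex envelope of $\phi_L$ on $[0,m]$. It is continuous and nondecreasing. The first term of $f_L$ is the cost of losing $x$ streams at all frequencies. The second is the cost of losing $j-x$ further streams at each carrier.

**Theorem 1.** *For the channel (1)–(2), relation (3) holds with*
$$d_L(r)=\begin{cases}d_{m,n}(r),&L=1,\\ \check\phi_L(m-r),&2\le L<\infty,\\ d_{m,n+K}(r),&L=\infty.\end{cases}$$
*For finite $L$, the curves $d_L$ and $d_\infty$ coincide if and only if $(L-1)(\nu+1)\ge K$.*

To isolate the role of chaos, take $\tau=I$, $\Gamma=\eta I$ with $\eta>0$, and $K\ge2$. Replace the idle $K\times K$ block of $H_0+\gamma G$ by an independent matrix $\operatorname{diag}(\lambda_1,\dots,\lambda_K)$, whose real levels have density proportional to
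$$\prod_{k<l}|\lambda_k-\lambda_l|^\beta\,e^{-\sum_k\lambda_k^2},\qquad\beta\ge0.$$
All other blocks stay as they are. The value $\beta=2$ gives GUE levels, and $\beta=0$ gives independent levels.

**Theorem 2.** *In this modified model:*

*(a) If $\beta>2-2/K$, all conclusions of Theorem 1 hold.*

*(b) If $\beta<2-2/K$ and $m=n$, the outage probability over a band is $\dot\ge\rho^{-d}$ with*
$$d=\Big(1-\frac rm\Big)\Big[m(m+K)-\frac{(2-\beta)K-2}{4}\Big].$$
*For small $r$ this is strictly below $d_{m,m+K}(r)$.*

*(c) If $\beta=0$ and $m=n=1$, the same bound holds with $d=(1-r)(\sqrt K+2)$.*

Thus $\beta=2$ is the weakest repulsion that gives the full tradeoff for every $K$.

## III. Analysis

### A. Elimination of the Idle Modes

Multiplying (1) on both sides by $\tau^{-1/2}$ preserves our assumptions and changes $U$ by constant invertible factors. Transposition also preserves the assumptions. We may therefore take $\tau=I$ and $|\mathsf T|-s=m$.

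The event $\|G\|>\log\rho$ is less likely than any power of $1/\rho$, so we discard it. We call an error of order $\log\log\rho$ in the mutual information *negligible*. Such errors do not affect (3), because the claimed curves are continuous.

Choose $\eta>0$ with $\operatorname{Im}M=\Gamma\ge\eta I$. Principal submatrices and Schur complements of $M$ inherit this inequality. Their inverses therefore have norm at most $1/\eta$.

Label the shared, transmit-only, receive-only and idle modes by $0,1,2,3$. Let $S$ be the Schur complement that eliminates block $3$, and let $y=M^{-1}u$ with $u$ supported on $\mathsf T$. The map $u\mapsto(y_0,y_1)$ is the inverse of a Schur complement of $M$. Moreover,
$$S_{20}y_0+S_{22}y_2=-S_{21}y_1.$$
Hence $U=P_1(I_s\oplus t)P_2$ with $t=-S_{21}$, where $P_1^{\pm1}$ and $P_2^{\pm1}$ are bounded by powers of $\log\rho$. Up to a negligible error,
$$J_\rho(U(\omega))=s\log\rho+J_\rho(t(\omega)),\qquad t(\omega)=D+C(\omega-A)^{-1}B. \tag{5}$$

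Here $A,B,C,D$ are the blocks $33,31,23,21$ of $H_0+\gamma G-i\Gamma$. They are independent. The triple $(B,C,D)$ has a bounded, positive, continuous density, while $A$ has a fixed imaginary part $\operatorname{Im}A\le-\eta I$. We will also use the factorization
$$t(\omega)=\big[\,C(\omega-A)^{-1},\ I_n\,\big]\,Y,\qquad Y=\begin{bmatrix}B\\D\end{bmatrix}. \tag{6}$$

### B. Calculation of the Outage Volumes

Fix distinct points $z_1,\dots,z_L\in\mathbb C$ with $2\le L<\infty$, and put $d=\check\phi_L(m-r)$. Call $A$ *admissible* if no $z_\ell$ is an eigenvalue of $A$. Let $\mathsf Z$ be the space of all complex systems $X=(A,B,C,D)$ with $A$ admissible. Its outage set is
$$\mathsf O_\rho=\Big\{X:\ \frac1L\sum_\ell J_\rho(t(z_\ell))\le r\log\rho\Big\}.$$

Let $\mathsf X$ be either $\mathsf Z$ or the space of triples $(B,C,D)$ for one fixed admissible $A$. Denote by $\mathsf X(R)$ the corresponding systems with entries in $R$, admissibility being required modulo $\epsilon$. For these systems put
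$$\bar\jmath(X)=\frac1{hL}\sum_\ell|\ker t(z_\ell)|,\qquad c_h(u)=\operatorname{codim}\{X\in\mathsf X(R):\bar\jmath(X)\ge u\}.$$
The next lemma adapts the known relation between volumes and jets [10], [11]. It is proved in Appendix B.

**Lemma 1.** *(a) Suppose $c_h(u)\ge h\check\phi_L(u)$ for all $h$ and all $u\in[0,m]$. Then the volume of $\mathsf O_\rho$ in any compact subset of $\mathsf X$ is $\dot\le\rho^{-d}$.*

*(b) For any $h$ and any $u\in(m-r,m]$, the volume of $\mathsf O_\rho$ in some compact subset of $\mathsf X$ is $\dot\ge\rho^{-c_h(u)/h}$.*

#### 1) Calculation for unconstrained $A$

Codimensions of singular pencils over $\mathbb C$ are classical [12]. Over $R$ we stratify by module type, an idea familiar from the counting of nilpotent endomorphisms [13].

**Lemma 2.** *For $\mathsf X=\mathsf Z$ we have $c_h(u)\ge h\check\phi_L(u)$.*

*Proof.* Put $p=K+n$ and $q=K+m$. Regard
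$$X=\begin{bmatrix}A&B\\C&D\end{bmatrix},\qquad E=\begin{bmatrix}I_K&0\\0&0\end{bmatrix}$$
as maps $R^q\to R^p$. The module $\mathcal V_\ell=\ker(X-z_\ell E)$ is isomorphic to $\ker t(z_\ell)\subset R^m$.

Let $\mathcal V$ be the span of the coefficients of all polynomial vectors $v(z)$ with $(X-zE)v(z)=0$. It is an $R$-submodule. Put
$$\mathcal W=E\mathcal V\subset R^K,\qquad \mathcal Q_\ell=\mathcal V\cap\mathcal V_\ell,\qquad \xi=|\mathcal V|-|\mathcal W|.$$
Apply Identity 3 to the underlying $\mathbb C$-linear pencil. Each $X-z_\ell E$ maps $\mathcal V$ onto $\mathcal W$, and
$$|\mathcal Q_\ell|=\xi,\qquad \Big|\mathcal V+\sum_\ell\mathcal V_\ell\Big|=|\mathcal V|+\sum_\ell(|\mathcal V_\ell|-\xi). \tag{7}$$

There are finitely many possible types for these modules, and we fix them. Let $(x_{\ell a})_a$ and $(j_{\ell a})_a$ be the types of $\mathcal Q_\ell$ and $\mathcal V_\ell$. Then $x_{\ell a}\le j_{\ell a}\le m$. We count the systems with these types in three steps.

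*Step 1: the pair $(\mathcal V,X|_{\mathcal V})$.* Choose two indices $k\ne l$, and identify $\mathcal V$ and $\mathcal W$ with fixed model modules. The pair is determined by four maps:

- the two surjections $X-z_kE,\ X-z_lE:\mathcal V\to\mathcal W$;
- the inclusion $\mathcal W\to R^K$;
- the projection $\mathcal V\to R^m$.

Indeed, the surjections determine $X$ and $E$ as maps into $\mathcal W$. The other two maps then give the embedding of $\mathcal V$ in $R^K\oplus R^m$.

By Identity 2, the surjections contribute dimension at most
$$\|\mathcal V\|^2+\|\mathcal W\|^2-\tfrac12\big(\|\mathcal Q_k\|^2+\|\mathcal Q_l\|^2\big).$$
The other maps contribute $K|\mathcal W|+m|\mathcal V|$. Different identifications give different quadruples of maps for the same pair, and they form a family of dimension $\|\mathcal V\|^2+\|\mathcal W\|^2$. So the pairs have dimension at most
$$K|\mathcal W|+m|\mathcal V|-\tfrac12\big(\|\mathcal Q_k\|^2+\|\mathcal Q_l\|^2\big).$$
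Averaging over $k\ne l$ replaces the subtracted term by $\frac1L\sum_\ell\|\mathcal Q_\ell\|^2$.

*Step 2: the kernels.* The modules $\mathcal Q_\ell$ are now determined. By Identity 1, the choices of $\mathcal V_\ell\supset\mathcal Q_\ell$ contribute $\sum_{\ell,a}(j_{\ell a}-x_{\ell a})(q-j_{\ell a})$.

*Step 3: the rest of $X$.* Since $X=z_\ell E$ on $\mathcal V_\ell$, the map $X$ is now prescribed on $\mathcal V+\sum_\ell\mathcal V_\ell$. Its extensions, if there are any, form an affine space of codimension $p\,|\mathcal V+\sum_\ell\mathcal V_\ell|$.

Combining the three steps with (7), the codimension of our family is at least
$$K\xi+\nu|\mathcal V|+\frac1L\sum_{\ell,a}x_{\ell a}^2+\sum_{\ell,a}(j_{\ell a}-x_{\ell a})(\nu+j_{\ell a}).$$
We have $|\mathcal V|\ge\xi=\sum_ax_{\ell a}$ for every $\ell$. The last expression is therefore at least
$$\frac1L\sum_{\ell,a}f_L(x_{\ell a},j_{\ell a})\ \ge\ \frac1L\sum_{\ell,a}\check\phi_L(j_{\ell a})\ \ge\ h\,\check\phi_L(\bar\jmath),$$
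by convexity. Since $\check\phi_L$ is nondecreasing, the lemma follows. ∎

#### 2) Calculation for fixed $A$

**Lemma 3.** *Fix an admissible $A$ with distinct eigenvalues. For every rational $u\in(0,m)$ there is an $h$ with $c_h(u)\le h\check\phi_L(u)$.*

*Proof.* We may assume that $A$ is diagonal. Let $x(j)$ be the largest minimizer in (4). The increment
$$f_L(x+1,j)-f_L(x,j)=K+\nu+2x+1-L(\nu+j) \tag{8}$$
increases with $x$ and decreases with $j$, so $x(j)$ is nondecreasing. If $x=x(j)<j$, the increment is at least $1$, which gives
$$L(j-x)\le K-(L-1)\nu-(L-2)x.$$
Thus in all cases
$$L\,(j-x(j))\le K. \tag{9}$$

Choose consecutive vertices $j'<j$ of $\check\phi_L$, and integers $0\le b\le h$, with $hu=bj+(h-b)j'$. Put $x=x(j)$ and $x'=x(j')$. Define $(x_a,j_a)=(x,j)$ for $a\le b$, and $(x_a,j_a)=(x',j')$ for $a>b$.

*One system with these types.* For $1\le k\le m$ define two exponents:

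- $e_k=h$ for $k\le x'$, $e_k=b$ for $x'<k\le x$, and $e_k=0$ otherwise;
- $\alpha_k=h$ for $k\le x'$ and for $j-(j'-x')<k\le j$, $\alpha_k=b$ for the other $k\le j$, and $\alpha_k=0$ for $k>j$.

Then $\alpha_k\ge e_k$, with strict inequality for at most $\max(j-x,\,j'-x')$ indices. By (9), each such index can be given its own $L$ eigenvalues of $A$. Let $\chi_k$ be the monic polynomial with those roots, and set
$$t_{kk}(z)=\frac{\epsilon^{e_k}\prod_\ell(z-z_\ell)+\epsilon^{\alpha_k}}{\chi_k(z)}.$$
For the other indices set $t_{kk}=\epsilon^{e_k}$. All remaining entries of $t$ are zero.

Partial fractions realize this $t$ with the given $A$ and a matrix $C$ of zeros and ones. In this realization $D_{kk}=\epsilon^{e_k}$, and column $k$ of $B$ is divisible by $\epsilon^{e_k}$. Hence $\ker Y$ has type $(x_a)$, and each $\ker t(z_\ell)$ has type $(j_a)$.

*The dimension near this system.* Consider submodules $\mathcal Q,\mathcal V_1,\dots,\mathcal V_L$ of $R^m$, where $\mathcal Q$ has type $(x_a)$ and each $\mathcal V_\ell\supset\mathcal Q$ has type $(j_a)$. By Identity 1 they form a variety of pure dimension
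$$\sum_a\big[x_a(m-x_a)+L(j_a-x_a)(m-j_a)\big].$$

Over this variety, the triples $(B,C,D)$ with $Y\mathcal Q=0$ form a subbundle of corank $(K+n)|\mathcal Q|$. By (6), each $t(z_\ell)$ then vanishes on $\mathcal Q$. Its vanishing on $\mathcal V_\ell$ is the vanishing of a section of $\operatorname{Hom}_R(\mathcal V_\ell/\mathcal Q,R^n)$, a bundle of rank $n\sum_a(j_a-x_a)$. Every component of the resulting incidence variety therefore has dimension at least
$$\dim\mathsf X(R)-\sum_af_L(x_a,j_a)=\dim\mathsf X(R)-h\check\phi_L(u).$$

The system constructed above gives a point of this variety. Kernel dimensions cannot increase near that point, so there $\mathcal Q=\ker Y$ and $\mathcal V_\ell=\ker t(z_\ell)$. The projection to $\mathsf X(R)$ is thus locally injective, and its image lies in $\{\bar\jmath\ge u\}$. ∎

Let $v_\rho(A)$ be the volume of the triples with $\|B\|,\|C\|,\|D\|\le1$ and $(A,B,C,D)\in\mathsf O_\rho$. The scaling $(B,C,D)\mapsto(aB,aC,a^2D)$ multiplies $t$ by $a^2$. In our exponent bounds, the radius $1$ may therefore be replaced by any constant or any power of $\log\rho$. Lemmas 1(b) and 3, with $u\downarrow m-r$, give
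$$v_\rho(A)\ \dot\ge\ \rho^{-d}\qquad\text{for every admissible $A$ with distinct eigenvalues.} \tag{10}$$

### C. The Effect of Close Resonances

Lemma 2 averages over all complex $A$. In the cavity, $\operatorname{Im}A$ is fixed, so $A$ lies in a set of measure zero. We need an upper bound for each individual $A$.

**Lemma 4.** *Uniformly over any compact set of admissible matrices,*
$$|\Delta(A)|^2\,v_\rho(A)\ \dot\le\ \rho^{-d}.$$

*Proof.* Let $O$ be the matrix obtained by stacking $C,CA,\dots,CA^{K-1}$. A system is *observable* if $O$ is injective.

*Step 1: observable systems.* Let $\Omega\subset\mathsf Z$ be a compact set of observable systems. We claim that
$$\sup_{A'}\ \operatorname{vol}\{(B,C,D):(A',B,C,D)\in\Omega\cap\mathsf O_\rho\}\ \dot\le\ \rho^{-d}. \tag{11}$$

Consider a change of basis combined with output injection:
$$\Psi_{g,F}(X)=\big(g(A+FC)g^{-1},\ g(B+FD),\ Cg^{-1},\ D\big).$$
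It replaces $t(z)$ by $(I-C(z-A)^{-1}F)^{-1}t(z)$. For small $F$, it changes each $J_\rho(t(z_\ell))$ by $O(1)$.

At $(g,F)=(I,0)$, the derivative of the first component is $(\zeta,F)\mapsto[\zeta,A]+FC$. This map is onto. Indeed, a matrix $Z$ that annihilates its range under the trace pairing satisfies $AZ=ZA$ and $CZ=0$. Then $OZ=0$, so $Z=0$.

At a point of $\Omega$, restrict $(g-I,F)$ to a subspace of dimension $K^2$ on which this derivative is bijective. The map $(g,F,X)\mapsto(A,\Psi_{g,F}(X))$ is then a local diffeomorphism. So, near that point, each slice in (11) has volume at most a constant times the volume of an outage set in a compact part of $\mathsf Z$, with the threshold raised by $O(1)$. Lemmas 1(a) and 2 and a finite cover of $\Omega$ prove (11).

*Step 2: normalization.* By a unitary change of basis, take $A$ upper triangular. We may assume $|\Delta(A)|\ge\rho^{-d}$, since otherwise the lemma is trivial. Write $g\cdot X=\Psi_{g,0}(X)$. This action leaves $t$ unchanged.

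Put $g_0=(O^\dagger O)^{1/2}$, which is bounded. Diagonalize $A$ by a unit upper triangular matrix. Its columns $p_k$ have norm at least $1$. If $C_1$ is the first row of $C$, the Cauchy–Binet formula gives
$$\det g_0\ \ge\ \big|\det[C_1A^k]_{k=0}^{K-1}\big|=|\Delta(A)|\prod_k|C_1p_k|.$$
Discard the set where some $|C_1p_k|<\rho^{-d}$, which has volume $O(\rho^{-2d})$. On the remaining set, the singular values of $g_0$ lie in $[2\rho^{-c},c/2]$ for a suitable $c$ and large $\rho$.

The system $g_0\cdot X$ has observability matrix $Og_0^{-1}$, which is an isometry. By Cayley–Hamilton, $OA=\Xi O$ for a bounded block companion matrix $\Xi$. Hence $\|g_0Ag_0^{-1}\|\le\|\Xi\|$. The matrices $g_0B$ and $Cg_0^{-1}$ are also bounded, and the spectrum of $A$ is unchanged. So $g_0\cdot X$ lies in a fixed compact set $\Omega_0\subset\mathsf Z$ of observable systems. Put
$$\Omega=\{g\cdot X:\ X\in\Omega_0,\ \|g^{\pm1}\|\le2\}.$$

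*Step 3: integration over the basis.* Let $\mathsf G_\rho$ consist of the matrices with singular values in $[\rho^{-c},c]$. For each remaining $X$, the set $\{g\in\mathsf G_\rho:g\cdot X\in\Omega\}$ contains a translate of $\{\|g^{\pm1}\|\le2\}$. Its Haar measure in $GL_K(\mathbb C)$ is therefore bounded below.

Under $B'=gB$ and $C'=Cg^{-1}$ we have $dB\,dC=|\det g|^{2\nu}dB'\,dC'$. This factor is bounded on $\mathsf G_\rho$ because $\nu\ge0$. Fubini's theorem and (11) give
$$v_\rho(A)\le O(\rho^{-2d})+\rho^{-d+o(1)}\operatorname{Haar}\{g\in\mathsf G_\rho:\|gAg^{-1}\|\le c'\}. \tag{12}$$

The last factor is a standard orbital integral. Write $g=g_1g_2g_3$ with $g_1$ unitary, $g_2$ unit upper triangular and $g_3=\operatorname{diag}(a_k)$ positive. Haar measure is $dg_1\,dg_2\prod_k da_k/a_k$, and each $a_k$ lies in $[\rho^{-c},c]$.

For fixed $g_3$, the map $g_2\mapsto g_2(g_3Ag_3^{-1})g_2^{-1}$ is a bijection onto the upper triangular matrices with the diagonal of $A$. Its real Jacobian is $|\Delta(A)|^2$. The Haar measure in (12) is thus $O(|\Delta(A)|^{-2}\log^K\rho)$. ∎

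The factor $|\Delta(A)|^{-2}$ is integrable for every loss matrix. The argument is the Schur decomposition used for resonances by Fyodorov and Khoruzhenko [14].

**Lemma 5.** *For the block $A$ in (5), $\mathbb E|\Delta(A)|^{-2}<\infty$.*

*Proof.* The Hermitian part of $A$ has density at most $c'e^{-c\operatorname{Tr}H^2}$. It suffices to bound
$$\Phi(Q)=\int e^{-c\operatorname{Tr}H^2}|\Delta(H+iQ)|^{-2}\,dH$$
for every Hermitian $Q$.

Let $\psi\ge0$ be invariant under unitary conjugation. The Schur decomposition of a complex matrix, with triangular factor $T$, has Jacobian proportional to $|\Delta(T)|^2$. Hence
$$\int\psi(Q)\Phi(Q)\,dQ\le c'\int\psi(\operatorname{Im}T)\,e^{-c\sum_k(\operatorname{Re}T_{kk})^2}dT=c''\int\psi(Q)\,dQ.$$
The equality holds because $T\mapsto((\operatorname{Re}T_{kk})_k,\operatorname{Im}T)$ is a real linear bijection.

Since $\Phi$ is itself invariant, $\Phi\le c''$ almost everywhere. By Fatou's lemma $\Phi$ is lower semicontinuous, so the bound holds everywhere. ∎

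### D. Proof of Theorem 1

*1) One carrier.* Given $A,B,C$, the matrix $t(\omega_1)$ is a shift of $D$. Its density is therefore bounded above, and bounded below on the unit ball. Outside the discarded event, its norm is at most a power of $\log\rho$. After rescaling, the Rayleigh result [2] gives $d_1=d_{m,n}$.

*2) Finitely many carriers.* By Lemma 5, $A$ has distinct eigenvalues almost surely. Apply (10) with $z_\ell=\omega_\ell$. For each $\delta>0$ we get $\rho^{d+\delta}v_\rho(A)\to\infty$ almost surely. Fatou's lemma shows that the outage probability is $\dot\ge\rho^{-d}$.

For the upper bound we first move $A$ into a compact set. Choose a real $\omega_*$ that is not a carrier, and put $\tilde A=(\omega_*-A)^{-1}$ and $z_\ell=(\omega_*-\omega_\ell)^{-1}$. Then
$$t(\omega_\ell)=\tilde D+C(z_\ell-\tilde A)^{-1}\tilde B,\qquad \tilde B=\tilde A^2B,\qquad\tilde D=D+C\tilde AB.$$
Both $\tilde A$ and
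$$(z_\ell-\tilde A)^{-1}=z_\ell^{-1}I+z_\ell^{-2}(\omega_\ell-A)^{-1}$$
are bounded by deterministic constants. So $\tilde A$ lies in a fixed compact admissible set.

Outside the discarded event, the following are bounded by powers of $\log\rho$:

- the norm of $(\tilde B,C,\tilde D)$;
- its conditional density given $A$;
- the ratio $|\Delta(A)|/|\Delta(\tilde A)|=|\det(\omega_*-A)|^{K-1}$.

Lemma 4 bounds the outage probability by $\rho^{-d+o(1)}\,\mathbb E|\Delta(A)|^{-2}$. By Lemma 5, this proves $d_L(r)=\check\phi_L(m-r)$.

*3) The number of carriers.* Suppose $(L-1)(\nu+1)\ge K$, so that $L\ge2$. At $x=j-1$ the increment (8) equals
$$K-(L-1)(\nu+1)-(L-2)(j-1)\le0.$$
Hence $\phi_L(j)=j(K+\nu+j)$. This is convex and gives $d_L=d_{m,n+K}$.

If the condition fails, then for $m-1<r<m$,
$$d_L(r)\le L(\nu+1)(m-r)<(K+\nu+1)(m-r)=d_{m,n+K}(r).$$

*4) A band.* By (6), $J_\rho(t(\omega))\le J_\rho(Y)$ up to a negligible error, uniformly in $\omega$. The $(n+K)\times m$ matrix $Y$ has a positive continuous density. So the outage probability is $\dot\ge\rho^{-d_{m,n+K}(r)}$.

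Conversely, $P(\omega)=|\det(\omega-A)|^{2m}e^{J_\rho(t(\omega))}$ is a polynomial of degree at most $2mK$ in real $\omega$. The mean of $\log|P|$ over the band is at least its maximum there minus a constant. This holds for each linear factor, uniformly in the root, and hence for their product.

The term $\log|\det(\omega-A)|$ is negligible. So $\mathcal I_\infty\ge\mathcal I_{K+1}$ up to a negligible error, for any $K+1$ carriers in the band. Part 3 gives the matching upper bound. ∎

### E. Proof of Theorem 2

We also discard the event $\max_k|\lambda_k|>\log\rho$. The reduction (5) then holds with $A=\operatorname{diag}(\lambda)-i\eta I$.

*(a)* Besides this tail bound and independence, the proof of Theorem 1 used only $\operatorname{Im}A\le-\eta I$ and $\mathbb E|\Delta(A)|^{-2}<\infty$. The expectation is now Mehta's integral with exponent $\beta-2$. It is finite for $\beta-2>-2/K$ [15].

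For (b) and (c), choose $\alpha\in(1-r/m,1)$ and put $\theta=\rho^{-\alpha/2}$. If $\|t\|=O(\theta)$ throughout the band, the link is in outage for large $\rho$. For small $\delta$, consider the event
$$\lambda_1\in[0,1],\qquad\lambda_{k+1}-\lambda_k\in[\delta,2\delta]\ \ (k<K),\qquad 1\le|B_{k1}|\le2\ \ (k\le K).$$
Its probability is of order $\delta^{K-1+\beta\kappa}$, where $\kappa=K(K-1)/2$. On this event $|\Delta(A)|\asymp\delta^\kappa$.

*(b)* Take $\delta=\theta^{1/(K-1)}$. Let $P$ have entries $B_{k1}\lambda_k^{l}$ for $0\le l<K$. Then $|\det P|\asymp\delta^\kappa$, and Lagrange interpolation gives $\|P^{-1}\|=O(1/\theta)$. The matrix $P^{-1}\operatorname{diag}(\lambda)P$ is a bounded companion matrix with real spectrum. Hence $P^{-1}(\omega-A)^{-1}P$ is bounded on the band.

Write $B=PB'$ and $C=C'P^{-1}$. The first column of $B'$ is the first basis vector. Require its other columns to have norm at most $1$, and require $\|C'\|,\|D\|\le\theta$. Then $B$ and $C$ are bounded and $\|t\|=O(\theta)$. These requirements have conditional probability of order
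$$|\det P|^{2(m-1)}\cdot\theta^{2mK}|\det P|^{-2m}\cdot\theta^{2m^2}.$$
The total probability is of order $\theta^{2m(m+K)+1-(2-\beta)K/2}$. Letting $\alpha\downarrow1-r/m$ proves (b).

*(c)* Take $e=\lceil\sqrt K\rceil$ and $\delta=\theta^{1/e}$. The numbers $u_k=(\lambda_k-\lambda_1)/\delta$ are bounded and at least $1$ apart. So the moments
$$\mu_l=\sum_kC_kB_ku_k^l,\qquad 0\le l<K,$$
are uniformly well-conditioned coordinates for $C$.

Require $|\mu_l|\le\min(1,\delta^{e-l})$ and $|D|\le\delta^e$. Expanding $(\omega+i\eta-\lambda_k)^{-1}$ about $\lambda_1$ gives $|t|=O(\delta^e)$. The total probability is of order $\delta^{K-1+e(e+1)+2e}$. Its exponent in $1/\rho$ is
$$\alpha\Big(\frac{e+3}2+\frac{K-1}{2e}\Big)\le\alpha(\sqrt K+2).$$
Letting $\alpha\downarrow1-r$ proves (c). ∎

A similar square-root law is known for Vandermonde-type singularities in statistical learning [16].

## IV. Numerical Results

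The table evaluates Theorem 1 for $N=12$ modes, of which four are transmitted, four others are received and four are idle. The entries are exact values of $d_L(r)$.

| Carriers | $r\to0$ | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|---|
| $L=1$ | 16 | 9 | 4 | 1 |
| $L=2$ | 28 | 17 | 8 | 2 |
| $L=3$ | 32 | 21 | 11 | 3 |
| $L=4$ | 32 | 21 | 12 | 4 |
| $L\ge5$ or a band | 32 | 21 | 12 | 5 |

One might expect the answer to be the smaller of the independent-carrier value $L\,d_{m,n}$ and the band value $d_{m,n+K}$. The entries $28$, $17$ and $11$ lie below both. There the dominant outage loses some streams at all frequencies and others only at the carriers.

The entry $28$ can be checked independently. Both $t(\omega_1)$ and $t(\omega_1)-t(\omega_2)$ must be small. The first condition costs $16$. The second concerns a product of two $4\times4$ Gaussian matrices and costs $12$ by [8].

The convex envelope is also needed. For $m=n=3$, $K=14$ and $L=8$, the values of $\phi_L$ are $0,8,31,51$. Hence $d_L(1)=59/2$.

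## V. Conclusions

We have determined the DMT of the lossy chaotic-cavity channel with all-to-all Gaussian crosstalk, for any number of carriers and for a band. Idle modes give no diversity at one frequency. With at least $1+\lceil K/(\nu+1)\rceil$ carriers, they give as much as if they belonged to the larger terminal. Positive definite MDL cannot remove this gain, whereas insufficient level repulsion can reduce it.

These statements concern exponents. The SNR at which they become visible depends on the crosstalk, the losses and the carrier spacing, and we have not estimated it. Sparse coupling graphs and the exact tradeoff for $\beta\le2-2/K$ are not treated here.

## Appendix A: Identities

**Identity 1.** *We have $\dim\operatorname{Hom}_R(\mathcal M,\mathcal M')=\sum_a\mathcal M_a\mathcal M'_a$. In particular,*
$$\dim\operatorname{Aut}\mathcal M=\|\mathcal M\|^2,\qquad \dim\operatorname{Hom}_R(\mathcal M,R^k)=k|\mathcal M|.$$
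*Submodules of $\mathcal M$ of type $(x_a)$ exist exactly when $x_a\le\mathcal M_a$ for all $a$. They form an irreducible variety of dimension $\sum_ax_a(\mathcal M_a-x_a)$.*

*If $\mathcal Q\subset R^k$ has type $(x_a)$ and $x_a\le j_a\le k$, the submodules of type $(j_a)$ containing $\mathcal Q$ form a variety of pure dimension $\sum_a(j_a-x_a)(k-j_a)$.*

The first formula follows by decomposition into cyclic modules, and the existence criterion is standard [17, Ch. II]. Submodules of a given type are injections modulo automorphisms, which gives their dimension and irreducibility.

For the last statement, the pairs $\mathcal Q\subset\mathcal V\subset R^k$ of the given types form an irreducible variety of dimension $\sum_a[j_a(k-j_a)+x_a(j_a-x_a)]$. By the Smith normal form, $GL_k(R)$ acts transitively on the possible $\mathcal Q$. All fibers over $\mathcal Q$ are therefore isomorphic, and we subtract $\sum_ax_a(k-x_a)$.

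**Identity 2 (Hall).** *The surjections $\mathcal V\to\mathcal W$ with kernel isomorphic to $\mathcal Q$ have dimension at most $\frac12(\|\mathcal V\|^2+\|\mathcal W\|^2-\|\mathcal Q\|^2)$.*

Over finite residue fields, the possible kernels are counted by a Hall polynomial of degree at most $\frac12(\|\mathcal V\|^2-\|\mathcal W\|^2-\|\mathcal Q\|^2)$ [17, II.4]. Their variety is defined over $\mathbb Z$, so the Lang–Weil estimate bounds its complex dimension by this degree. An isomorphism of the quotient with $\mathcal W$ adds $\|\mathcal W\|^2$.

**Identity 3 (Kronecker).** *Let $X-zE$ be a complex matrix pencil, and let $\mathcal V$ be the span of the coefficients of its polynomial null vectors. Then $(X-zE)\mathcal V=E\mathcal V$ for every $z\in\mathbb C$. The kernels at distinct points $z$ are linearly independent modulo $\mathcal V$.*

In Kronecker's canonical form [18, Ch. XII], $\mathcal V$ is the sum of the domains of the $k\times(k+1)$ blocks. On these blocks $E$ and every $X-zE$ are onto. The only other blocks with a kernel at $z$ are the Jordan blocks with eigenvalue $z$.

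**Identity 4 (Ein–Lazarsfeld–Mustață [11, Thm. 2.1]).** *Let $\mathfrak a$ be a nonzero ideal on a smooth complex variety. Take a log resolution that is an isomorphism outside the zeros of $\mathfrak a$. Let $E_k$ be the components of the resolved divisor, and let the Jacobian vanish to order $\kappa_k$ along $E_k$.*

*The arcs with a given finite order along $\mathfrak a$ split into finitely many cylinders, indexed by the contact orders $(o_k)$ of their lifts with the $E_k$. Such a cylinder is nonempty when the $E_k$ with $o_k>0$ intersect, and its codimension is $\sum_k(\kappa_k+1)o_k$.*

Here an arc is a point with coordinates in $\mathbb C[[\epsilon]]$. A cylinder is the set of arcs over a constructible set of truncations, and its codimension is that of this set.

## Appendix B: Proof of Lemma 1

Let $\mathfrak a_{\ell e}$ be the ideal of $e\times e$ minors of $t(z_\ell)$, for $0\le e\le m$. Let $|\mathfrak a_{\ell e}|^2$ be the sum of the squared moduli of these minors. By Cauchy–Binet,
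$$\exp J_\rho(t(z_\ell))=\sum_e\rho^e|\mathfrak a_{\ell e}|^2.$$
Resolve $\mathfrak a=\prod_{\ell,e}\mathfrak a_{\ell e}$ as in Identity 4. Each factor becomes locally monomial. Let $N_{\ell e}$ be its vector of vanishing orders along the $E_k$.

Consider vectors $w\ge0$ such that the $E_k$ with $w_k>0$ intersect, and define
$$\varrho(w)=\frac1L\sum_\ell\max_e\big(e-\langle w,N_{\ell e}\rangle\big),\qquad\mathcal D(w)=\sum_k(\kappa_k+1)w_k.$$

The preimage of a compact set is covered by finitely many charts with $E_k=\{y_k=0\}$ and $|y_k|\le1$. Substitute $|y_k|^2=\rho^{-w_k}$. The mutual information becomes $\varrho(w)\log\rho+O(1)$. After the other coordinates are integrated out, the volume element is $\rho^{-\mathcal D(w)}dw$, up to constants and powers of $\log\rho$.

Now let $w=o/h$ with $o$ integral, and take an arc with contact orders $o$. If $\alpha_1\le\dots\le\alpha_m$ are the Smith exponents of $t(z_\ell)$ along the arc, then $\langle o,N_{\ell e}\rangle=\alpha_1+\dots+\alpha_e$. Modulo $\epsilon^h$, the kernel has dimension $\sum_k\min(\alpha_k,h)$. The truncated arc therefore satisfies
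$$\bar\jmath=m-\varrho(w). \tag{13}$$

*(a)* Identity 4 and (13) give $h\mathcal D(w)\ge c_h(m-\varrho(w))$. Hence $\mathcal D(w)\ge\check\phi_L(m-\varrho(w))$ for rational $w$, and by continuity for all $w$. On the outage set $\varrho(w)\le r+o(1)$, so $\mathcal D(w)\ge d-o(1)$. Since also $\mathcal D(w)\ge\sum_kw_k$, integration over $w$ proves (a).

*(b)* Take a component of $\{\bar\jmath\ge u\}$ of codimension $c_h(u)$. Among the arcs over it, those of smallest order along $\mathfrak a$ form a dense open cylinder, and this order is finite. By Identity 4, finitely many contact cylinders cover them. One of those that meet this open cylinder must have codimension at most $c_h(u)$.

Its vector $w=o/h$ satisfies $\mathcal D(w)\le c_h(u)/h$ and, by (13), $\varrho(w)\le m-u<r$. In a corresponding chart, the region $|y_k|^2\asymp\rho^{-w_k}$ maps into $\mathsf O_\rho$ for large $\rho$. Its image has volume of order $\rho^{-\mathcal D(w)}$, which proves (b). ∎
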